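# ON THE MOVING ROOTS WHICH THE ROBBINS-MONRO METHOD FOLLOWS FOR ALL ADMISSIBLE REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Watanabe [19] studied the Robbins-Monro procedure

$$X_{n+1}=X_n-a_nY_n,\qquad Y_n=M_n(X_n)+\xi_n, \tag{1.1}$$

in a Hilbert space $H$, when the regression function $M_n$ and its root $\theta_n$ change with time. His Theorem 4.1 gives $X_n-\theta_n\to0$ under hypotheses of two kinds.

The first kind concerns the observations. The function $M_n$ points away from $\theta_n$ outside a shrinking ball, it grows at most linearly with a constant $L_n$, and the noise is square summable. The force which pulls $X_n$ towards $\theta_n$ may become arbitrarily weak, as long as its total is infinite. We call such observations *admissible*. The second kind concerns the roots: $\sum a_n^{-2}\|\theta_{n+1}-\theta_n\|^2<\infty$. On the real line he needed much less, and bounded variation was enough.

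We ask what the second hypothesis ought to be. *Which sequences of roots does (1.1) follow for all admissible observations?* We allow the roots and the regression functions to be random and adapted to a filtration. Put $b_n=a_nL_n$, and suppose that $b_n\le1/2$, $\sum b_n=\infty$ and $\sum b_n^2<\infty$. For almost sure convergence the answer is as follows.

* On the real line, the roots are followed if and only if they converge (Theorem 3.1).
* If $\dim H\ge2$, they are followed if and only if

$$\theta_n=u_n+v_n,\qquad v_n\to0,\qquad \sum b_n\|v_n\|^p<\infty\quad a.s., \tag{1.2}$$

where $u$ is a *semimartingale up to infinity*. Here $p=1$ for all admissible observations, and $p=2$ for those of gradient type (Theorems 4.1 and 4.2).

For non-random roots, $u$ may be taken to be a sequence of bounded variation. Convergent roots can therefore be lost in the plane, even when they stay on a straight line and there is no noise.

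We also prescribe the strength of the restoring force, under the usual restrictions on the steps, which may now be constant. For *each individual* non-random sequence of roots, we determine the worst limiting mean square error up to absolute constants. When $\dim H\ge2$, it is given by the noise level and by the cost of the best decomposition $\theta=u+v$ on one relaxation time (Theorem 4.3). All our results concern the procedure (1.1), and we make no claim about other procedures.

The earlier results known to us are sufficient conditions, or bounds for whole classes of paths. Dupač [7], Uosaki [17] and Ruppert [15] assume a model for the trend. For deterministic flows, finite length of the path of roots and integrability conditions at the limit appear as separate sufficient conditions in [2] and [1]. Cominetti, Peypouquet and Sorin [4] give an example of non-convergence without bounded variation. With a fixed restoring force, the error has been bounded through the size of the increments of $\theta$ by Madden, Becker and Dall'Anese [11] and by Cutler, Drusvyatskiy and Harchaoui [5]. Hadiji, Sachs and Guzmán [8] and Khodadadian [10] use the sum of their squares. Several of these bounds are sharp over their classes. Hendrickx and Rabbat [9] found the square root of the condition number for minimizers confined to a ball. Necessary and sufficient conditions on the *noise*, for a fixed regression function, are given by Wang, Chong and Kulkarni [18].

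Our sufficiency proof combines the method of Robbins and Siegmund [13] with a comparison sequence, as in Zinkevich [21]. The main point is the converse. It is an analogue of the Bichteler-Dellacherie theorem (see [12]), with (1.1) in place of the stochastic integral, and we borrow Yan's change of measure [20] from the proof of that theorem. The new step is Lemma 4, which shows that four affine Robbins-Monro processes control the integral of any slowly varying adapted sequence against $\theta$.

Section 2 contains the definitions and lemmas. Section 3 treats the real line, Section 4 the higher dimensions, and Section 5 three applications.

## § 2. Preliminaries.

Let $H\neq\{0\}$ be a real separable Hilbert space, and $\{\mathcal A_n\}$ a filtration of $(\Omega,\mathcal A,P)$. We write $\Delta x_n=x_{n+1}-x_n$, $e_n=X_n-\theta_n$ and $\|\cdot\|_2=(\mathrm E\|\cdot\|^2)^{1/2}$. The positive numbers $a_n,L_n$ are fixed, $b_n=a_nL_n\le1/2$, and $p\in\{1,2\}$.

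In (1.1), $X_1$ is constant, $\theta_n$ is $\mathcal A_n$-measurable, and $M_n$ is measurable for the product of $\mathcal A_n$ and the Borel field. The noise $\xi_n$ is square integrable and $\mathcal A_{n+1}$-measurable, with $\mathrm E[\xi_n|\mathcal A_n]=0$.

ASSUMPTION I. $\sum b_n=\infty$ and $\sum b_n^2<\infty$.

We call $\{M_n,\xi_n\}$ a *system of class 1* if there are positive numbers $\varepsilon_n,\rho_n$ such that, almost surely,

(i) $\langle x-\theta_n,M_n(x)\rangle>0$ if $\|x-\theta_n\|^2>\varepsilon_n$,

(ii) $\langle x-\theta_n,M_n(x)\rangle\ge\rho_n$ if $\varepsilon_n<\|x-\theta_n\|^2<\varepsilon_n^{-1}$,

(iii) $\|M_n(x)\|^2\le L_n^2(1+\|x-\theta_n\|^2)$ for all $x$,

(iv) $\sum a_n^2\mathrm E[\|\xi_n\|^2|\mathcal A_n]<\infty$,

(v) $\varepsilon_n\to0$ and $\sum a_n\rho_n=\infty$.

These are conditions (i)–(v) of [19, Theorem 4.1], with $A_n=L_n^2$ and with (iv) in conditional form. The system is of *class 2*, or of gradient type, if moreover

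$$\|M_n(x)\|^2\le L_n\langle x-\theta_n,M_n(x)\rangle \tag{2.1}$$

for $\|x-\theta_n\|^2>\varepsilon_n$. This holds when $M_n$ is the $L_n$-Lipschitz gradient of a convex function minimized at $\theta_n$. We say that $\theta$ is *$p$-trackable* if $e_n\to0$ a.s. for every $X_1$ and every system of class $p$.

Let $\mathcal S$ be the class of semimartingales up to infinity. Its members are the sums $m+w$, where $m$ is a martingale with square integrable increments and $\sum\mathrm E[\|\Delta m_n\|^2|\mathcal A_n]<\infty$ a.s., and $w$ is adapted with $\sum\|\Delta w_n\|<\infty$ a.s. The first two lemmas are known.

LEMMA 1. *An adapted sequence $u$ belongs to $\mathcal S$ if and only if*

(a) $\sum\|\Delta u_n\|^2<\infty$ *a.s., and*

(b) *for every adapted $G$ with $\|G_n\|\le1$, the series $\sum\langle G_n,\Delta u_n\rangle$ has a.s. bounded partial sums.*

*In this case $u_n$ and the series in* (b) *converge a.s. The class $\mathcal S$ is unchanged by an equivalent change of measure, and contains every $L^1$-bounded martingale.*

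PROOF. For $u\in\mathcal S$, stop $m$ before its conditional variances add up to more than a given constant. The $L^2$ convergence theorem then gives (a), (b) and the convergence.

Conversely, assume (a) and (b). Put $d_n=\Delta u_n1_{\{\|\Delta u_n\|\le1\}}$, $m_1=0$ and $\Delta m_n=d_n-\mathrm E[d_n|\mathcal A_n]$. By (a), $d_n=\Delta u_n$ eventually. By Lévy's conditional Borel-Cantelli lemma, $\sum\mathrm E[\|d_n\|^2|\mathcal A_n]<\infty$ a.s. Let $G_n$ be the direction of $\mathrm E[d_n|\mathcal A_n]$. Then

$$\|\mathrm E[d_n|\mathcal A_n]\|=\langle G_n,d_n\rangle-\langle G_n,\Delta m_n\rangle$$

has bounded partial sums. Hence $u-m$ has finite variation, and $u\in\mathcal S$.

Conditions (a) and (b) depend only on the null sets. For the last assertion we use Burkholder's inequality [3]: if $f,g$ are Hilbert space valued martingales with $g_1=0$ and $\|\Delta g_n\|\le\|\Delta f_n\|$, then $\lambda P[\sup\|g_n\|\ge\lambda]\le2\sup\mathrm E\|f_n\|$. Taking $g_n=(\Delta f_1,\dots,\Delta f_{n-1},0,\dots)\in\ell^2(H)$ gives (a) for $f$. Taking $g_n=\sum_{k<n}\langle G_k,\Delta f_k\rangle$ gives (b). ∎

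LEMMA 2 (Yan [20]). *Let $\mathcal K$ be a convex subset of $L^1(P)$ containing $0$, with $\sup_{\zeta\in\mathcal K}P[\zeta>\lambda]\to0$ as $\lambda\to\infty$. Then there is a probability $Q$ equivalent to $P$, with bounded density, such that $\sup_{\zeta\in\mathcal K}\mathrm E_Q\zeta<\infty$.*

For integers $s<t$, let $\Phi(s,t)$ be the convex set of adapted sequences $\phi_s,\dots,\phi_{t-1}$ with $\|\phi_n\|\le1$, and with $\|\phi_n-\phi_{n-1}\|\le b_n$ for $s<n<t$. Put

$$\Gamma(\phi)=\sum_{s<n<t}\frac{\|\phi_n-\phi_{n-1}\|^2}{b_n},\qquad J_p(\phi)=\sum_{s\le n<t}\langle\phi_n,\Delta\theta_n\rangle-\frac{p-1}{2}\Gamma(\phi),$$

$$\operatorname{osc}(s,t)=\max_{s\le n\le t}\|\theta_n-\theta_s\|,\qquad h_p(x)=\max_{\|\psi\|\le1}\Big\{\langle\psi,x\rangle-\frac{p-1}2\|\psi\|^2\Big\}.$$

Thus $h_1(x)=\|x\|$, while $h_2(x)$ is $\|x\|^2/2$ for $\|x\|\le1$ and $\|x\|-1/2$ otherwise.

LEMMA 3. *If $\theta_s,\dots,\theta_t$ are square integrable, then*

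$$\inf\ \mathrm E\Big[\sum_{s\le n<t}\|\mathrm E[\Delta u_n|\mathcal A_n]\|+\sum_{s<n<t}b_nh_p(v_n)\Big]=\sup_{\phi\in\Phi(s,t)}\mathrm EJ_p(\phi),$$

*where the infimum is over adapted square integrable decompositions $\theta=u+v$ with $v_s=v_t=0$.*

PROOF. The quantity to be minimized is the maximum of

$$\mathrm E\Big[\sum_{s\le n<t}\langle\phi_n,\Delta u_n\rangle+\sum_{s<n<t}b_n\Big(\langle\psi_n,v_n\rangle-\frac{p-1}2\|\psi_n\|^2\Big)\Big]$$

over adapted $\phi,\psi$ with values in the unit ball. These pairs form a convex, weakly compact subset of an $L^2$ space. The expression is concave and weakly upper semicontinuous in $(\phi,\psi)$, and affine and continuous in $v$. By Sion's minimax theorem [16], the infimum and the maximum may be exchanged.

Summation by parts turns the expression into

$$\mathrm E\Big[\sum\langle\phi_n,\Delta\theta_n\rangle-\frac{p-1}2\sum b_n\|\psi_n\|^2+\sum_{s<n<t}\langle\phi_n-\phi_{n-1}+b_n\psi_n,v_n\rangle\Big].$$

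Its infimum over $v$ is $-\infty$ unless $b_n\psi_n=\phi_{n-1}-\phi_n$ for $s<n<t$. In that case $\phi\in\Phi(s,t)$ and the value is $\mathrm EJ_p(\phi)$. Every $\phi\in\Phi(s,t)$ arises in this way. ∎

Given numbers $0<c_n\le b_n/2$, let $\mathcal B_1(n)$ be the set of linear operators $B$ with $\|B\|\le b_n$ and $\langle Bx,x\rangle\ge c_n\|x\|^2$. Let $\mathcal B_2(n)$ consist of its self-adjoint members. An adapted sequence $B_n\in\mathcal B_p(n)$ defines affine regression functions $M_n(x)=a_n^{-1}B_n(x-\theta_n)$. Without noise, their errors satisfy

$$e_{n+1}=(I-B_n)e_n-\Delta\theta_n. \tag{2.2}$$

If $\sum c_n=\infty$, this is a system of class $p$. Indeed we may take $\varepsilon_n=(1+c_1+\dots+c_n)^{-1}$ and $\rho_n=c_n\varepsilon_n/a_n$, since $\sum c_n\varepsilon_n=\infty$. We call $[s,t]$ a *window* if $\sum_{s\le n<t}c_n\le1$.

LEMMA 4. *Let $[s,t]$ be a window.*

(1) *If $B_n=c_nI$ for $s\le n<t$, every solution of* (2.2) *satisfies $\operatorname{osc}(s,t)\le3\max_{s\le n\le t}\|e_n\|$.*

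(2) *Let $\dim H\ge2$ and $\phi\in\Phi(s,t)$. There are four adapted sequences $B_n^j\in\mathcal B_p(n)$, $s\le n<t$, non-random if $\phi$ is, such that any corresponding solutions $e^1,\dots,e^4$ of* (2.2) *satisfy*

$$\sum_{s\le n<t}\langle\phi_n,\Delta\theta_n\rangle\le\big(36+3(p-1)\Gamma(\phi)\big)\max_j\max_{s\le n\le t}\|e^j_n\|. \tag{2.3}$$

PROOF. Assertion (1) follows from $\theta_n-\theta_s=e_s-e_n-\sum_{s\le k<n}c_ke_k$.

For (2), we first write $\phi$ as a sum of sequences on the unit sphere. Fix orthonormal vectors $g_1,g_2$. Put $\phi_{s-1}=\phi_s$, $\phi_n'=\langle\phi_n,g_1\rangle g_1$ and $\phi_n''=\phi_n-\phi_n'$, and define

$$\omega^1_n,\omega_n^2=\frac{\phi'_n}6\pm\Big(1-\frac{\|\phi_n'\|^2}{36}\Big)^{1/2}g_2,\qquad \omega^3_n,\omega_n^4=\frac{\phi''_n}6\pm\Big(1-\frac{\|\phi_n''\|^2}{36}\Big)^{1/2}g_1 .$$

These are unit vectors, and $\phi_n=3\sum_j\omega_n^j$. Each is a function of $\phi_n$ with Lipschitz constant at most $35^{-1/2}$. Fix $j$ and omit it from the notation. Then

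$$d_n:=\|\omega_n-\omega_{n-1}\|\le\tfrac14\|\phi_n-\phi_{n-1}\|\le b_n/4 .$$

We construct $B_n\in\mathcal B_p(n)$, as a Borel function of $\omega_{n-1}$ and $\omega_n$, such that

$$(I-B_n)^*\omega_n=\lambda_n\omega_{n-1},\qquad0\le1-\lambda_n\le c_n+4(p-1)d_n^2/b_n. \tag{2.4}$$

If $d_n=0$, take $B_n=c_nI$. Suppose that $d_n>0$.

For $p=1$, let $U$ be the rotation which takes $\omega_{n-1}$ to $\omega_n$ in their plane and fixes its orthogonal complement. Put $B_n=I-(1-c_n)U$. Then $\langle B_nx,x\rangle\ge c_n\|x\|^2$ and $\|B_n\|\le c_n+d_n\le b_n$. Also (2.4) holds with $\lambda_n=1-c_n$.

For $p=2$, put $\ell=4d_n^2/b_n\le d_n$ and $y=\omega_n-(1-\ell)\omega_{n-1}$. Then

$$\langle y,\omega_n\rangle=\ell+(1-\ell)d_n^2/2\ge\ell,\qquad\|y\|^2=\ell^2+(1-\ell)d_n^2\le2d_n^2=b_n\ell/2 .$$

Hence $Tx=\langle x,y\rangle y/\langle y,\omega_n\rangle$ is self-adjoint, $0\le T\le(b_n/2)I$, and $(I-T)\omega_n=(1-\ell)\omega_{n-1}$. Take $B_n=c_nI+(1-c_n)T$, so that $\lambda_n=(1-c_n)(1-\ell)$.

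Now put $z_n=\langle e_n,\omega_{n-1}\rangle$. By (2.2) and (2.4), $\langle\omega_n,\Delta\theta_n\rangle=\lambda_nz_n-z_{n+1}$. Therefore

$$\sum_{s\le n<t}\langle\omega_n,\Delta\theta_n\rangle=z_s-z_t-\sum_{s\le n<t}(1-\lambda_n)z_n\le\Big(3+\frac{p-1}4\Gamma(\phi)\Big)\max_{s\le n\le t}\|e_n\| .$$

Adding over $j$ and multiplying by 3 gives (2.3). ∎

LEMMA 5. *Under Assumption I, let $\theta$ be $p$-trackable. Then $\theta_n$ converges a.s. If $\dim H\ge2$, then for every $\delta>0$ there is $N(\delta)$ such that*

$$P[J_p(\phi)>\delta]\le\delta\qquad\text{whenever }N(\delta)\le s<t\text{ and }\phi\in\Phi(s,t). \tag{2.5}$$

PROOF. Suppose that (2.5) fails for some $\delta$. Then there are intervals $[s_k,t_k]$ with $s_k\to\infty$, and $\phi^k\in\Phi(s_k,t_k)$, such that $P[J_p(\phi^k)>\delta]>\delta$. Passing to a subsequence, we may assume that the intervals are disjoint and that $\sum_{t_k\le n<s_{k+1}}b_n\ge1$.

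On these intervals choose $c_n$ so small that each is a window, and use the operators $B_n^j$ of Lemma 4. Elsewhere put $c_n=b_n/2$ and $B_n^j=c_nI$. Since $\sum c_n=\infty$, we obtain four systems of class $p$. Hence

$$\epsilon_k:=\max_j\max_{s_k\le n\le t_k}\|e_n^j\|\to0\quad a.s.$$

By (2.3), $J_p(\phi^k)\le36\epsilon_k$ as soon as $\epsilon_k\le1/6$. This is a contradiction.

In any dimension, the same argument with Lemma 4(1) shows that $P[\operatorname{osc}(s,t)>\delta]\le\delta$ for all large $s$ and all $t>s$. Thus $\theta_n$ is a.s. a Cauchy sequence. ∎

## § 3. *R*-case.

We treat the real line for comparison. The sufficiency below is close to [19, Theorem 3.3], and its proof follows Derman and Sacks [6].

THEOREM 3.1. *Let $H=R$ and let Assumption I hold. For either $p$, the sequence $\theta$ is $p$-trackable if and only if it converges a.s.*

PROOF. Necessity is contained in Lemma 5. Let $\theta_n\to\theta_\infty$, and put $Z_n=X_n-\theta_\infty-\sum_{k\ge n}a_k\xi_k$. Almost surely, $Z_n-e_n\to0$ and $Z_{n+1}=Z_n-a_nM_n(X_n)$.

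Fix $0<r<1$. For large $n$ we have $a_n|M_n(X_n)|\le b_n(2+|Z_n|)\le\max\{r,|Z_n|\}$. For large $n$, therefore, $|Z_n|\le r$ implies $|Z_{n+1}|\le2r$. By (i), $|Z_n|>r$ implies $|Z_{n+1}|=|Z_n|-a_n|M_n(X_n)|$.

If $|Z_n|>r$ for all large $n$, then $\sum a_n|M_n(X_n)|<\infty$ while $|e_n|$ has a finite positive limit. This contradicts (ii) and (v). Hence $\limsup|Z_n|\le2r$, and $r$ is arbitrary. ∎

We next prescribe the restoring force. The following assumption replaces Assumption I, and is stated for general $H$.

ASSUMPTION II. The roots are non-random. Numbers $\mu_n>0$ are given, and $c_n=a_n\mu_n$ satisfies $c_n\le b_n/2$ and $\sum c_n=\infty$. If $p=1$, also $b_n^2\le c_n$. The point $X_1$ and the noise are fixed, and $\sigma^2=\lim a_n^2\mathrm E\|\xi_n\|^2/c_n$ exists and is finite.

The restriction $b_n^2\le c_n$ corresponds to (3.28) of [19]. Let $\Lambda_p$ be the supremum of $\limsup_n\|e_n\|_2$ over all $\{M_n\}$ which satisfy, for all $x$,

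$$\langle x-\theta_n,M_n(x)\rangle\ge\mu_n\|x-\theta_n\|^2,\qquad\|M_n(x)\|\le L_n\|x-\theta_n\|, \tag{3.1}$$

and also (2.1) if $p=2$. The affine functions of § 2 belong to this class. For non-random $B_n$, the mean $\mathrm Ee_n$ solves (2.2).

THEOREM 3.2. *Let $H=R$ and let Assumption II hold. Put $D_0=\limsup_{s\to\infty}\sup_t\operatorname{osc}(s,t)$, where $[s,t]$ runs over windows. Then*

$$\tfrac13\max\{D_0,\sigma\}\le\Lambda_p\le6\max\{D_0,\sigma\}.$$

PROOF. Take $B_n=c_nI$. Lemma 4(1), applied to $\mathrm Ee_n$, gives $D_0\le3\Lambda_p$. The variances $\nu_n$ of $e_n$ satisfy $\nu_{n+1}\ge(1-2c_n)\nu_n+a_n^2\mathrm E\|\xi_n\|^2$. Hence, in any dimension,

$$\Lambda_p\ge\sigma/\sqrt2 . \tag{3.2}$$

For the upper bound, let $r>\max\{D_0,\sigma\}$ and let $[s,t]$ be a window with $s\ge s_0$, where $s_0$ is large. Let $\delta(x)$ be the distance from $x$ to $[\theta_s-r,\theta_s+r]$, an interval which contains $\theta_s,\dots,\theta_t$. By (3.1), $X_n-a_nM_n(X_n)=(1-\lambda)X_n+\lambda\theta_n$ with $c_n\le\lambda\le1$. The function $\delta$ is convex, and $\delta^2$ has a 2-Lipschitz derivative. Thus

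$$\mathrm E\delta(X_{n+1})^2\le(1-c_n)^2\mathrm E\delta(X_n)^2+c_nr^2 .$$

It follows that $\|e_t\|_2\le\exp(-\sum_{s\le n<t}c_n)\|e_s\|_2+3r$.

Since $c_n\le1/4$, any interval $[s_0,t]$ can be cut into windows, each of which except the first has $\sum c_n\ge3/4$. Iteration gives $\limsup\|e_t\|_2\le3r/(1-e^{-3/4})\le6r$. ∎

## § 4. *H*-case.

We say that $\theta$ satisfies $(C_p)$ if (1.2) holds with some $u\in\mathcal S$.

THEOREM 4.1. *Under Assumption I, every $\theta$ satisfying $(C_p)$ is $p$-trackable.*

REMARK. In [19] one has $\sum a_n^2<\infty$, so the hypothesis on the roots there implies $\sum\|\Delta\theta_n\|<\infty$. It is thus a special case of $(C_1)$, with $m=v=0$.

PROOF. Fix $r>0$. Put

$$V(z)=\tfrac12(\|z\|-r)_+^2,\qquad W=\log(1+V),\qquad\pi(z)=\frac{(1-r/\|z\|)_+}{1+V(z)},$$

with $\pi(0)=0$. Then $0\le\pi(z)\le1$ and $\pi(z)\|z\|\le1$. Since $\nabla V$ is 1-Lipschitz and the logarithm is concave,

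$$W(z+y)\le W(z)+\pi(z)\langle z,y\rangle+\frac{\|y\|^2}{2(1+V(z))}. \tag{4.1}$$

Put $Z_n=X_n-u_n=e_n+v_n$, $\pi_n=\pi(Z_n)$ and $\eta_n=a_n\xi_n+\Delta u_n$. Then $\Delta Z_n=-a_nM_n(X_n)-\eta_n$. By (iv) and Lemma 1, the series $\sum\langle\pi_nZ_n,\eta_n\rangle$ and $\sum\|\eta_n\|^2$ converge a.s. From now on we argue pathwise.

Since $v$ is bounded, so is $(1+\|e_n\|^2)/(1+V(Z_n))$. Hence (4.1), (iii) and $\sum b_n^2<\infty$ give

$$W(Z_{n+1})\le W(Z_n)-q_n-a_n\pi_n\langle v_n,M_n(X_n)\rangle+\gamma_n,$$

where $q_n=a_n\pi_n\langle e_n,M_n(X_n)\rangle$ and $\sum\gamma_n$ converges.

For large $n$, $\pi_n>0$ implies $\|e_n\|^2>\varepsilon_n$, so that $q_n\ge0$. For large $n$ we also have $\|v_n\|\le1$, and so $\pi_n(1+\|e_n\|)\le3$. The modulus of the term containing $v_n$ is then at most $3b_n\|v_n\|$, by (iii). In class 2 it is also at most $(q_n+b_n\|v_n\|^2)/2$, by (2.1). In either class we eventually have

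$$W(Z_{n+1})\le W(Z_n)-q_n/2+\gamma_n+3b_n\|v_n\|^p .$$

Therefore $W(Z_n)$ converges and $\sum q_n<\infty$.

If the limit were positive, $\|e_n\|$ and $\pi_n$ would have finite positive limits. Then (ii) would give $\sum a_n\rho_n<\infty$, contrary to (v). Hence $\limsup\|e_n\|\le r$, and $r$ is arbitrary. ∎

THEOREM 4.2. *Let $\dim H\ge2$ and let Assumption I hold. Then every $p$-trackable $\theta$ satisfies $(C_p)$.*

REMARK. The proof uses only the noiseless affine systems (2.2). So if $(C_p)$ fails, the roots are lost with positive probability by such a system. For $p=2$, its regression functions are gradients of strongly convex quadratic functions.

PROOF. By Lemma 5, $\theta$ converges, and $\theta^*=\sup\|\theta_n\|$ is finite a.s. Choose $1=t_0<t_1<\cdots$ with $t_k\ge N(2^{-k})$ for $k\ge1$. Consider all finite sums

$$\zeta=\sum_kJ_p(\phi^k),\qquad\phi^k\in\Phi(t_k,t_{k+1}). \tag{4.2}$$

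For every $l\ge1$, (2.5) shows that

$$P\Big[\zeta>1+\sum_{n<t_l}\|\Delta\theta_n\|\Big]\le2^{1-l}.$$

Thus the sums (4.2) are bounded above in probability.

This remains true under the probability $P'$ whose density is proportional to $e^{-\theta^*}$. Under $P'$, the variable $\theta^*$ is square integrable and the sums (4.2) are integrable. Let $\mathcal K$ consist of the members of $L^1(P')$ which are majorized by one of these sums. It contains $0$, and it is convex because $J_p$ is concave. Lemma 2 gives a probability $Q$, equivalent to $P$, such that $\theta^*\in L^2(Q)$ and

$$\sum_k\ \sup_{\phi\in\Phi(t_k,t_{k+1})}\mathrm E_QJ_p(\phi)<\infty .$$

Apply Lemma 3 under $Q$ on each $[t_k,t_{k+1}]$, choosing a decomposition within $2^{-k}$ of the infimum. These decompositions agree at the end points, where $v=0$. Together they give an adapted decomposition $\theta=u+v$ with $v_{t_k}=0$ and

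$$\mathrm E_Q\Big[\sum_n\|\mathrm E_Q[\Delta u_n|\mathcal A_n]\|+\sum_nb_nh_p(v_n)\Big]<\infty. \tag{4.3}$$

The sequence $f_n=u_n-\sum_{k<n}\mathrm E_Q[\Delta u_k|\mathcal A_k]$ is a $Q$-martingale. Since $u_{t_k}=\theta_{t_k}$, (4.3) shows that $\mathrm E_Q\|f_{t_k}\|$ is bounded. Hence $f$ is bounded in $L^1(Q)$. Moreover $u-f$ has finite variation a.s. By Lemma 1, $u$ belongs to $\mathcal S$ under $Q$, and therefore under $P$.

In particular $u$ converges a.s., and so does $v$. As $v_{t_k}=0$, the limit of $v$ is $0$. Eventually $h_p(v_n)=\|v_n\|^p/p$, and (4.3) gives $\sum b_n\|v_n\|^p<\infty$ a.s. ∎

COROLLARY 4.2.1. *Let $\dim H\ge2$, let Assumption I hold, and let $\theta$ be non-random.*

(1) *$\theta$ is $p$-trackable if and only if it converges and has a non-random decomposition $\theta=u+v$ with*

$$\sum\|\Delta u_n\|+\sum b_n\|v_n\|^p<\infty. \tag{4.4}$$

(2) *$\theta$ is 1-trackable if and only if it converges and the single sequence $x_1=\theta_1$, $x_{n+1}=x_n-b_n(x_n-\theta_n)$, has finite length.*

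PROOF. (1) For necessity, apply Theorem 4.2 on a one-point probability space. For sufficiency, note that $v$ converges and that $\sum b_n=\infty$ forces its limit to be $0$. Then apply Theorem 4.1.

(2) The length of $x$ is $\sum b_n\|x_n-\theta_n\|$. If it is finite, take $u=x$ in (4.4). Conversely, given (4.4) with $p=1$, the sequence $y=x-u$ satisfies

$$\|y_{n+1}\|\le(1-b_n)\|y_n\|+b_n\|v_n\|+\|\Delta u_n\|.$$

Summation gives $\sum b_n\|y_n\|<\infty$, and $x-\theta=y-v$. ∎

We turn to the size of the error. For non-random roots put

$$K_p(s,t)=\inf_{u+v=\theta}\Big\{\sum_{s\le n<t}\|\Delta u_n\|+\Big(\sum_{s\le n<t}b_n\|v_n\|^p\Big)^{1/p}+\max_{s\le n\le t}\|v_n\|\Big\}.$$

This is a $K$-functional in the sense of interpolation theory, akin to the total variation denoising functional of [14]. Put $D_p=\limsup_{s\to\infty}\sup_tK_p(s,t)$, where $[s,t]$ runs over windows.

THEOREM 4.3. *Let $\dim H\ge2$ and let Assumption II hold. Then*

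$$\frac1{132}\max\{D_p,\sigma\}\le\Lambda_p\le41\max\{D_p,\sigma\}.$$

*In particular, $\mathrm E\|X_n-\theta_n\|^2\to0$ for all the regression functions in the definition of $\Lambda_p$ if and only if $D_p=\sigma=0$.*

PROOF. *Upper bound.* Let $r>\max\{D_p,\sigma\}$, and let $[s,t]$ be a window with $s$ large. Then $a_n^2\mathrm E\|\xi_n\|^2\le c_nr^2$ on the window, and we can choose $u,v$ for which the sum defining $K_p(s,t)$ is at most $r$. Put $Z_n=X_n-u_n$, $M=M_n(X_n)$ and $q=a_n\langle e_n,M\rangle\ge c_n\|e_n\|^2$. Then

$$\|Z_n-a_nM\|^2-\|Z_n\|^2\le-2q+a_n^2\|M\|^2+2a_n\|M\|\|v_n\|\le-c_n\|e_n\|^2+\gamma_n .$$

For $p=1$ this holds with $\gamma_n=2b_n\|v_n\|\|e_n\|$, because $b_n^2\le c_n$. For $p=2$ it holds with $\gamma_n=2b_n\|v_n\|^2$, because $a_n^2\|M\|^2\le b_nq\le q/2$ and $2\sqrt{b_nq}\,\|v_n\|\le q/2+2b_n\|v_n\|^2$.

Put $y_n=(\mathrm E\|Z_n\|^2+r^2)^{1/2}$. Since $\|v_n\|\le r$, we have $\mathrm E\|e_n\|^2\ge(y_n^2-3r^2)/2$ and $\mathrm E\|e_n\|\le2y_n$. Adding the variance of the noise and using Minkowski's inequality, we get

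$$\begin{aligned}y_{n+1}&\le\Big(y_n^2-\tfrac12c_ny_n^2+\tfrac52c_nr^2+\mathrm E\gamma_n\Big)^{1/2}+\|\Delta u_n\|\\&\le\Big(1-\frac{c_n}4\Big)y_n+\tfrac54c_nr+\frac{\mathrm E\gamma_n}{2y_n}+\|\Delta u_n\| .\end{aligned}$$

Here $\mathrm E\gamma_n/(2y_n)$ is at most $2b_n\|v_n\|$ if $p=1$, and at most $b_n\|v_n\|^2/r$ if $p=2$. So the last two terms add up to at most $2r$ over the window. Using $y_s\le\|e_s\|_2+2r$ and $\|e_t\|_2\le y_t+r$, we obtain

$$\|e_t\|_2\le\exp\Big(-\frac14\sum_{s\le n<t}c_n\Big)\|e_s\|_2+7r .$$

Cutting time into windows as in Theorem 3.2 gives $\Lambda_p\le7r/(1-e^{-3/16})\le41r$.

*Lower bound.* In view of (3.2), it suffices to show that $D_p\le132\epsilon$ for every $\epsilon>\Lambda_p$. For every non-random sequence $B_n\in\mathcal B_p(n)$, the solution $\mathrm Ee_n$ of (2.2) eventually has norm less than $\epsilon$. We claim that for all windows $[s,t]$ with $s$ large, and all non-random $\phi\in\Phi(s,t)$,

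$$\operatorname{osc}(s,t)\le3\epsilon,\qquad\sum_{s\le n<t}\langle\phi_n,\Delta\theta_n\rangle\le\big(36+3(p-1)\Gamma(\phi)\big)\epsilon. \tag{4.5}$$

The first inequality follows from Lemma 4(1). If the second failed on infinitely many disjoint windows, we could use the operators of Lemma 4(2) on those windows and $c_nI$ elsewhere. The four resulting solutions would contradict (2.3).

By (4.5), the sequence $\theta/(6\epsilon)$ has $\operatorname{osc}(s,t)\le1/2$ and $J_p\le6$ on such a window. Lemma 3, on a one-point probability space, gives $\theta/(6\epsilon)=u+v$ with $v_s=v_t=0$ and

$$\sum\|\Delta u_n\|+\sum b_nh_p(v_n)\le13/2 .$$

Then $\|v_n\|\le\|u_n-u_s\|+1/2\le7$. Since $\|x\|^2\le8h_2(x)$ for $\|x\|\le7$, we have $(\sum b_n\|v_n\|^p)^{1/p}\le8$ for either $p$. Thus $K_p(s,t)\le6\epsilon(7+8+7)=132\epsilon$. ∎

## § 5. Applications.

Let $g$ be a unit vector, and let $\dim H\ge2$ unless stated otherwise. In (1) and (2) we take $L_n=1$ and $a_n=\frac12n^{-\alpha}$ with $\frac12<\alpha<1$.

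(1) *Convergent roots which are lost.* Corollary 4.3.1 of [19] shows that convergent roots are followed under a fixed restoring force. With a weakening force there is a threshold. Let $0<\beta\le1$ and $\gamma>0$, and put

$$\theta_n=(-1)^kr_kg,\qquad r_k=k^{-\gamma/\beta},\qquad\text{on the block }k\le n^\beta<k+1 .$$

On the real line this sequence is always trackable. In higher dimensions, *it is $p$-trackable if and only if*

$$\gamma>\min\{\beta,(1-\alpha)/p\}.$$

Indeed, the sum $\tau_k$ of the $b_n$ over block $k$ is of order $k^{(1-\alpha)/\beta-1}$. If $\gamma>\beta$, take $v=0$ in (4.4). If $p\gamma>1-\alpha$, take $u=0$.

Otherwise both $r_k$ and $\tau_kr_k^p$ are at least a constant times $1/k$. Consider any decomposition and the pair of blocks $2k,2k+1$. Either $\|v_n\|\ge r_j/2$ throughout one block $j$ of the pair, or $u$ moves by at least $r_{2k}/2$ within the pair. Each pair thus contributes at least a constant times $1/k$ to (4.4), and the sum diverges.

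For example, with $\alpha=2/3$, the roots $(-1)^nn^{-1/4}g$ are followed by every system of class 2, but not by every system of class 1.

(2) *The role of the filtration.* Let $\theta_n=g\sum_{k<n}k^{-\gamma}\zeta_k$, where the $\zeta_k$ are independent standard normal variables and $\gamma>1/2$. In its natural filtration, $\theta$ belongs to $\mathcal S$ and is 1-trackable.

Now regard one of its paths as a non-random sequence, so that the regression functions may depend on the whole path. In Corollary 4.2.1(2), $\theta_n-x_n$ is a centered Gaussian multiple of $g$. Its variance satisfies $\nu_{n+1}=(1-b_n)^2\nu_n+n^{-2\gamma}$, so $\nu_n\sim n^{\alpha-2\gamma}$ by Chung's lemma. By Fernique's theorem on Gaussian seminorms, the length of $x$ is finite with positive probability only if its mean is finite. The mean is finite exactly when $\sum n^{-\alpha/2-\gamma}<\infty$.

Consequently, *for $1/2<\gamma\le1-\alpha/2$ the process is 1-trackable although almost none of its paths is.* The criterion of § 4 therefore cannot be reduced to a condition on individual paths.

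(3) *Periodic roots and constant steps.* Let $a_n,\mu_n,L_n$ be constants $a,\mu,L$ satisfying Assumption II, with $\sigma=0$, and put $\kappa=L/\mu$. Let $\theta_n=(-1)^{\lfloor n/h\rfloor}Ag$, where $A>0$ and the integer $h$ satisfies $N:=1/(a\mu h)\ge4$. Thus $N$ is the number of reversals in one relaxation time.

The choices $v=0$ and $u=0$ give $D_p\le\min\{2A(N+1),2A\kappa^{1/p}\}$. There are arbitrarily late windows containing at least $N/4$ disjoint pairs of adjacent blocks of length $h$. The alternative used in (1) then gives

$$D_p\ge\min\{AN/8,\ (A/2)(\kappa/8)^{1/p}\}.$$

By Theorems 3.2 and 4.3, the worst limiting error is, up to absolute constants,

$$A\ \text{ on the line},\qquad A\min\{N,\sqrt\kappa\}\ \text{ for }p=2,\qquad A\min\{N,\kappa\}\ \text{ for }p=1.$$

By comparison, the bound through the largest increment, which is sharp over its class [11], gives $2ANh$. The bound through the radius of the set of roots [9] gives the order $A\sqrt\kappa$ for gradients, whatever the value of $N$.
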